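# Optimal Greedy Posterior Approximation for Every $f$-Divergence and Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble approximates a posterior by an equally weighted mixture of kernels. Tiulpin and Blaschko showed that the $f$-divergence of this approximation is supermodular, and deduced a greedy guarantee with factor $1/e$ relative to the worst subset of the ground set. We determine the best guarantee available to any method that optimizes one member at a time. Suppose that $N\ge M$ members are to compete with the best ensemble of size $M$. Then the loss is exactly that of multiplying the optimal density by $MB/N$, where $B\sim\mathrm{Bin}(N,1/M)$. This holds for every $f$, every $M$ and $N$, and every positive value of the optimum. When the guarantee is finite, a new algorithm approaches it within $\varepsilon(1+\mathrm{OPT})$ in $O(M/\varepsilon^2)$ greedy steps, for arbitrary kernels and ground sets. Doing better requires a number of steps proportional to the size of the ground set. We also characterize the divergences for which the guarantee is finite.

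## 1 Introduction

Ensembles of neural networks are a standard tool for uncertainty estimation (Lakshminarayanan et al., 2017). They have few members, chosen from an enormous set of candidates, and each member is obtained by a separate optimization. It is natural to ask how well a posterior can be approximated in this way.

Tiulpin & Blaschko (2022) cast this question as the choice of a set $Z$ of $M$ kernels whose average $q_Z$ minimizes an $f$-divergence to the posterior $p$. Their main theorem says that the objective is supermodular. The Random Greedy algorithm of Buchbinder et al. (2014) then gives

$$
\mathbb E\,D_f(p\|q_{\hat Z})\le\gamma\,\mathrm{OPT}+(1-\gamma)\,C,\qquad \gamma=1/e, \tag{1}
$$

where $C$ is the maximum of the objective over all subsets of the ground set $V$. Later work raises $\gamma$ to $0.401$ (Buchbinder & Feldman, 2024), and polynomially many value queries cannot achieve $0.478$ for general submodular functions (Qi, 2022). The larger weakness of (1), however, is $C$. For the reverse KL divergence, Jensen's inequality gives $C\ge(|V|/M)\log(|V|/M)$, so the bound says little about a large ground set.

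Methods for convex costs avoid $C$. The linear program of Makarychev & Sviridenko (2018) yields bounds in terms of a Poisson variable, but it needs an explicit finite instance and has a variable for every candidate. We obtain sharper bounds by greedy steps alone, and show that they cannot be improved.

**Summary of the contributions.**

1. We find the exact worst-case guarantee of greedy ensemble construction for every $f$ and every ensemble size. The lower bound needs no complexity assumption.
2. We give an algorithm that attains this guarantee in the limit. Its number of steps does not depend on the ground set, the dimension or any bound on density ratios.
3. We show that a finite guarantee exists exactly when $uf(1/u)$ is bounded near zero and satisfies a doubling condition.

## 2 Preliminaries

### 2.1 Problem statement

Let $p$ and $K_v$, $v\in V$, be probability densities with respect to a $\sigma$-finite measure $dz$. The ground set $V$ may be infinite. An ensemble of size $N$ is a list $Z\in V^N$, with density $q_Z=\frac1N\sum_{v\in Z}K_v$. Members may repeat; Section 4.1 treats distinct members.

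Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Adding a multiple of $x-1$ leaves the divergence unchanged, so we take $f\ge0$. The function $g(u)=uf(1/u)$ is also convex and non-negative. We define $f(0)$ and $g(0)$ as limits in $[0,\infty]$. With $0\cdot\infty=0$,

$$
D_f(p\|q)=\mathbb E_p\,g(q/p)+f(0)\int_{\{p=0\}}q\,dz. \tag{2}
$$

We seek an ensemble of size $N\ge M$ that competes with $\mathrm{OPT}=\inf_{O\in V^M}D_f(p\|q_O)$. The setting of (1) is $N=M$.

### 2.2 An oracle view of ensemble construction

**Definition 1 (Greedy method).** In a *step*, a method names a non-empty set $V'\subseteq V$ and a score $J(v,K_v)\in(-\infty,\infty]$. It receives a candidate $v\in V'$ whose score is within $\eta/M$ of the infimum over $V'$, together with $K_v$. A *greedy method* knows $f$, $p$ and $V$, and learns about the kernels only through steps. It may be adaptive and randomized, and its other computations are unrestricted.

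A step models training one network with an arbitrary loss, which may depend on all networks trained before it. The parameter $\eta\ge0$ measures optimization error. With $\eta=0$, Random Greedy is a greedy method with $M^2$ steps.

**Definition 2 (Binomial smoothing).** Let $B\sim\mathrm{Bin}(N,1/M)$ and $\beta=MB/N$, so that $\mathbb E\beta=1$. Put

$$
G(u)=\mathbb E\,g(\beta u),\qquad \bar D_f(p\|q)=\mathbb E_p\,G(q/p)+f(0)\int_{\{p=0\}}q\,dz, \tag{3}
$$

$$
\Gamma(d)=\sup\{\bar D_f(p\|q):D_f(p\|q)\le d\}. \tag{4}
$$

The supremum is over pairs of densities on arbitrary spaces. Jensen's inequality gives $\bar D_f\ge D_f$.

**Definition 3 (Regularity).** We call $f$ *regular* if $g(0)<\infty$ and, for some $\alpha\ge0$, we have $1+g(2u)\le2^\alpha(1+g(u))$ for all $u\ge0$.

The reverse KL, Jensen–Shannon, squared Hellinger and total variation divergences are regular, as is $\int(q-p)^2/p$. The forward KL divergence is not.

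## 3 Binomial analysis of $f$-divergences

### 3.1 Binomial smoothing gives the optimal guarantee

**Main result.**

**Theorem 1.** *Let $N\ge M\ge2$.*

*(a) If $f$ is regular, there is a constant $c_f$, depending only on $f$, with the following property. For every integer $T\ge4$, a greedy method with $MT$ steps returns $\hat Z\in V^N$ such that, for all $O\in V^M$,*

$$
\mathbb E\,D_f(p\|q_{\hat Z})\le\bar D_f(p\|q_O)+c_f\,\frac{1+D_f(p\|q_O)}{\sqrt T}+\eta. \tag{5}
$$

*(b) Let $f$ be arbitrary, $d\ge0$, $d'<\Gamma(d)$ and $n\ge1$. For every greedy method with at most $S$ steps, there is an instance with $|V|=n+M$ in which some $M$ distinct candidates have divergence at most $d$, while, even with exact steps,*

$$
\Pr\big[D_f(p\|q_{\hat Z})\le d'\big]\le\frac{M(S+N)+1}{n+1}.
$$

*(c) For $d>0$, the value $\Gamma(d)$ is finite if and only if $f$ is regular.*

*Proof.* See Appendix A.3. ∎

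Fix any $f$ and $d>0$, and consider the instances that contain an ensemble of size $M$ with divergence at most $d$. By Theorem 1, $\Gamma(d)$ is the infimum of the worst-case expected divergence over all greedy methods whose number of steps is independent of $V$.

**Guarantees for common divergences.** Table 1 evaluates $\Gamma$. In its first three rows, $\bar D_f$ is an affine function of $D_f$. For total variation, $G(u)\le G(1)+(1-G(1))(1-u)_+$, with equality at $u\in\{0,1\}$.

| Divergence | $g(u)$ | $\Gamma(d)$ | $M=N=11$, rounded |
|---|---|---|---|
| Reverse KL | $u\log u-u+1$ | $d+\mathbb E[\beta\log\beta]$ | $d+0.537$ |
| $\chi^2$ | $(u-1)^2$ | $d+(1+d)(M-1)/N$ | $1.909\,d+0.909$ |
| Squared Hellinger, $d\le1$ | $\frac12(1-\sqrt u)^2$ | $1-(1-d)\,\mathbb E\sqrt\beta$ | $0.786\,d+0.214$ |
| Total variation, $d\le1$ | $(1-u)_+$ | $d+(1-d)\,\mathbb E(1-\beta)_+$ | $0.650\,d+0.350$ |
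| Forward KL | $u-1-\log u$ | $\infty$ | $\infty$ |

*Table 1: Optimal greedy guarantees. The last column uses the ensemble size of the main experiments of Tiulpin & Blaschko (2022).*

To compare with (1), let $N=M$ and let $D_{\max}=g(0)+f(0)$ be the largest possible value of $D_f$. If members may repeat, then $C\ge D_{\max}$: the empty ensemble has value $g(0)$, and the objective is unbounded when $f(0)>0$. So (1) is void unless $D_{\max}<\infty$.

In that case $\tilde g(u)=g(u)-f(0)(u-1)$ is non-increasing and $\tilde g(0)=D_{\max}$. Moreover, $D_f=\mathbb E_p\tilde g(q/p)$ and $\bar D_f=\mathbb E_p\mathbb E\,\tilde g(Bq/p)$. Separating the event $B=0$ gives

$$
\Gamma(d)\le(1-\kappa)\,d+\kappa D_{\max},\qquad \kappa=(1-1/M)^M<1/e.
$$

Thus even this crude estimate of $\Gamma$, which matches the classical bound for monotone functions (Nemhauser et al., 1978), improves on $0.401$.

### 3.2 Greedy minimization in several passes

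In this subsection $g(0)<\infty$, and $M=1$ is allowed.

**A relaxation on pools.** We first collect a pool of candidates and then sample the ensemble from it. On $\{p>0\}$ let $w_v=K_v/(Mp)$. Let $G''$ be the second derivative of $G$, viewed as a measure on $(0,\infty)$. Define

$$
\begin{gathered}
\ell_v=\mathbb E_pG(w_v)-g(0)+\frac{f(0)}M\int_{\{p=0\}}K_v\,dz,\\
a_v(z,t)=\min\{w_v(z)/t,\,1\},\qquad \mu(dz,dt)=p(z)\,dz\;t\,G''(dt).
\end{gathered} \tag{6}
$$

Note that $\ell_v\ge-g(0)$. For a list $A$ of $MT$ candidates, put

$$
\Psi(A)=g(0)+\frac1T\sum_{v\in A}\ell_v+\int\Big(\frac1T\sum_{v\in A}a_v-1\Big)_+d\mu. \tag{7}
$$

The first sum measures the fit of individual candidates. The integral charges their overlap at every height $t$.

**Proposition 1.** *If $\hat Z$ consists of $N$ independent uniform draws from $A$, then $\mathbb E\,D_f(p\|q_{\hat Z})\le\Psi(A)$. For $O\in V^M$, regarded as a list with $T=1$, we have $\Psi(O)=\bar D_f(p\|q_O)$.*

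*Proof.* See Appendix A.1. ∎

**The algorithm.** Fix integers $T\ge4$ and $r\ge2$, and set

$$
R=\sqrt T,\qquad b=1-\frac1R,\qquad \rho(y)=\int_0^{y_+}\min\{1,s/R\}^{r-1}\,ds.
$$

The function $Q(z,t)$ below records excess overlap and carries it into later passes.

> **Algorithm 1: Multi-pass greedy**
>
> 1. Set $Q\leftarrow0$ and let $A$ be the empty list.
> 2. Repeat $T$ times:
>    - Repeat $M$ times: choose $v$ minimizing $\ell_v+\int\rho(Q+a_v)\,d\mu$, append it to $A$, and set $Q\leftarrow Q+a_v$.
>    - Set $Q\leftarrow(Q-b)_+$.
> 3. Return $N$ independent uniform draws from $A$.

**Proposition 2.** *Let $O\in V^M$ and $W=q_O/p$. The pool built by Algorithm 1 satisfies*

$$
\Psi(A)\le\Psi(O)+\frac{c_r}{\sqrt T}\int\min\{W/t,1\}^r\,d\mu+\eta, \tag{8}
$$

*where $c_2=2$ and $c_r=r4^{r^2}$ for $r\ge3$.*

*Proof.* See Appendix A.2. ∎

The measure $\mu$ is usually infinite. The error in (8) can still be controlled because it involves only the comparison ensemble $O$, and none of the selected kernels.

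**The case of reverse KL divergence.** Here $G''(dt)=dt/t$. After the substitution $s=Mp(z)t$, a step minimizes

$$
\mathrm{KL}(K_v\|p)+\iint\rho\big(Q(z,s)+\min\{K_v(z)/s,1\}\big)\,ds\,dz. \tag{9}
$$

The second term is a diversity penalty that does not involve $p$, so the posterior is needed only up to normalization. For $r=2$ the integral in (8) equals $2\,\mathbb E_pW\le2$. Hence

$$
\mathbb E\,\mathrm{KL}(q_{\hat Z}\|p)\le\mathrm{OPT}+\mathbb E[\beta\log\beta]+\frac4{\sqrt T}+\eta. \tag{10}
$$

By Jensen's inequality, $\mathbb E[\beta\log\beta]\le\log\mathbb E\beta^2=\log(1+(M-1)/N)$.

## 4 Variants for ensemble training

### 4.1 Distinct members

Theorem 1(b) already applies when members must be distinct. The next result shows that the optimal guarantee is then unchanged.

**Proposition 3.** *Let $f$ be regular, $N=M\le|V|$ and $T\ge4$. Require both $O$ and $\hat Z$ to have distinct members.*

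*(i) A greedy method with at most $(MT+1)^M$ steps satisfies (5).*

*(ii) A greedy method with $MT$ steps satisfies (5) with $\beta\sim\mathrm{Poisson}(1)$ in the definition of $\bar D_f$.*

*Proof.* See Appendix A.4. ∎

### 4.2 A single pass

The constant $C$ can also be removed without training any extra candidates.

**Proposition 4.** *Suppose that steps are exact and members may repeat.*

*(i) For reverse KL, adding the kernel of weight $1/M$ with the best marginal gain, $M$ times, gives divergence at most $\mathrm{OPT}+2\log2-\frac12$, an excess below $0.887$.*

*(ii) If $g(0)<\infty$ and $p=q_O$ for some $O\in V^M$, then a greedy method with $N$ steps achieves $D_f(p\|q_{\hat Z})\le\mathbb E\,g(\beta)$.*

*Proof.* See Appendix A.5. ∎

## 5 Related work

**Submodular maximization.** For monotone submodular functions, Nemhauser et al. (1978) proved the factor $1-(1-1/M)^M$, and Nemhauser & Wolsey (1978) proved lower bounds for value queries. For $N=M$, the upper bound in the total variation row of Table 1 is therefore classical. Algorithm 1 uses the kernels themselves and not only values of $D_f$, so the barriers for general submodular functions do not apply to it.

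**Convex costs and concave coverage.** The closest work is that of Makarychev & Sviridenko (2018), who combine a configuration linear program with a Poisson decoupling inequality. On explicit finite instances, the value in Proposition 3(ii) is essentially theirs. Proposition 1 is a binomial counterpart of their inequality, and its constants in the first four rows of Table 1 are strictly better for every finite $M$. Our relaxation is an integral form of the water-filling relaxation of Feng et al. (2026), applied to $G$. Poisson constants are also NP-hardness thresholds for concave coverage (Barman et al., 2021) and congestion games (Paccagnan & Gairing, 2021). Fahrbach et al. (2026) give a first-order method for concave coverage whose iteration count grows with the ground set.

**Greedy mixtures.** Greedy density estimation and boosting variational inference compare a growing weighted mixture with the convex hull of the kernels (Li & Barron, 1999; Locatello et al., 2018; Campbell & Li, 2019). Those analyses treat particular divergences, and their constants depend on the kernel family or the target.

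**Proof techniques.** The function $Q$ is a virtual queue, as in the drift-plus-penalty method (Neely, 2010). Badanidiyuru & Vondrák (2014) also build a fractional solution from greedy passes. Our lower bound hides a partition among random sets, in the spirit of Feige (1998). It uses a consistency argument similar to that of Barbosa et al. (2015).

## 6 Discussion

Theorem 1 replaces the guarantee obtained from supermodularity by the exact guarantee of greedy construction. It also quantifies the benefit of a larger ensemble, and identifies the divergences for which no finite bound is possible.

The result has several limitations. First, the lower bound is a worst case over kernels, and a particular family, such as Gaussians, may allow better guarantees. Second, we count optimizations and do not bound the cost of each one. For neural networks, (9) would have to be approximated, and we have not tested it experimentally. Finally, we do not know whether the rate $1/\sqrt T$ is optimal, or whether Proposition 3(i) holds with polynomially many steps.

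## Appendix A: Proofs

We write $X\preceq Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for every continuous convex $\phi$. We use three known comparisons.

- **(F1)** A sum of at most $M$ independent Bernoulli variables with total mean $1$ is $\preceq\mathrm{Bin}(M,1/M)$ (Hoeffding, 1956).
- **(F2)** The sum of a sample drawn without replacement from a finite list of numbers is $\preceq$ the sum of an equally large sample drawn with replacement (Hoeffding, 1963, Theorem 4).
- **(F3)** $\mathrm{Bernoulli}(x)\preceq\mathrm{Poisson}(x)$ (Makarychev & Sviridenko, 2018, Lemma 5.8 of the arXiv version).

### A.1 Proof of Proposition 1

The function $G$ is convex and continuous on $[0,\infty)$, with $G(0)=g(0)$. For $\tau>0$ and $0\le w\le\tau$,

$$
\frac w\tau G(\tau)+\Big(1-\frac w\tau\Big)G(0)-G(w)=\int_{(0,\tau)}\Big(\min\{w,t\}-\frac{wt}\tau\Big)G''(dt). \tag{11}
$$

To obtain (11), integrate by parts on $[\epsilon,\tau]$ and let $\epsilon\downarrow0$ by monotone convergence. This also covers the case $G'(0+)=-\infty$.

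Fix $z$ with $p(z)>0$. Let $X=w_v(z)$ for a uniformly random entry $v$ of $A$, and put

$$
h(t)=\frac1T\sum_{v\in A}a_v(z,t)=M\,\mathbb E\min\{X/t,1\}.
$$

The function $h$ is continuous and non-increasing, and tends to $0$ at infinity. Define $X'$ as follows.

- If $h(0+)\le1$, let $X'=X$. Then $\Pr[X'>0]\le1/M$.
- Otherwise choose $\tau>0$ with $h(\tau)=1$. If $X\ge\tau$, let $X'=X$. If $X<\tau$, let $X'=\tau$ with probability $X/\tau$ and $X'=0$ otherwise. Then $\Pr[X'>0]=1/M$.

In both cases $\mathbb E[X'\mid X]=X$. Moreover, $X'$ has the law of $\xi Y$, where $\xi\sim\mathrm{Bernoulli}(1/M)$ and $Y\ge0$ are independent. For independent copies of these variables,

$$
\mathbb E\,g\Big(\frac MN\sum_{j=1}^NX_j\Big)\le\mathbb E\,g\Big(\frac MN\sum_{j=1}^NX'_j\Big)=\mathbb E\,g\Big(\frac MN\sum_{j=1}^BY_j\Big)\le\mathbb E\,G(Y). \tag{12}
$$

Both inequalities are Jensen's. For the second, condition on $B\ge1$ and write the argument of $g$ as the average of $\beta Y_1,\dots,\beta Y_B$. On $B=0$ there is equality.

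We now compute $\mathbb EG(Y)$, starting from $\mathbb EG(Y)-G(0)=M\,\mathbb E[G(X')-G(0)]$. In the second case above, (11) gives

$$
\mathbb E[G(X')-G(X)\mid X]=\int_{(0,\tau)}t\,\big(\min\{X/t,1\}-\min\{X/\tau,1\}\big)\,G''(dt),
$$

where both sides vanish if $X\ge\tau$. Taking expectations,

$$
M\,\mathbb E[G(X')-G(X)]=\int_{(0,\tau)}(h(t)-1)\,t\,G''(dt)=\int(h(t)-1)_+\,t\,G''(dt).
$$

In the first case, the two ends of this equation are both zero. Thus in either case

$$
\mathbb EG(Y)=g(0)+\frac1T\sum_{v\in A}\big(G(w_v)-g(0)\big)+\int(h(t)-1)_+\,t\,G''(dt). \tag{13}
$$

The left side of (12) is $\mathbb E\,g(q_{\hat Z}(z)/p(z))$. Combine (12) with (13) and integrate against $p$. The expected mass of $q_{\hat Z}$ on $\{p=0\}$ is $\frac1{MT}\sum_{v\in A}\int_{\{p=0\}}K_v$, which accounts for the last term of $\ell_v$. This proves the first claim.

Now let $T=1$, $A=O$ and $W=\sum_{o\in O}w_o=q_O/p$. If at most one entry has $w_o(z)>0$, the first case applies and $Y\equiv W(z)$. Otherwise we may take $\tau=W(z)$, and again $Y\equiv W(z)$. Integrating (13) gives $\Psi(O)=\bar D_f(p\|q_O)$. ∎

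### A.2 Proof of Proposition 2

**A scalar inequality.** We first show that for all $y,l\ge0$,

$$
\Delta:=\rho(y+l)-2\rho(y)+\rho(y-b)\le(l-1)_++\frac{c_r}R\min\{l,1\}^r. \tag{14}
$$

The derivative $\theta=\rho'$ is non-decreasing, takes values in $[0,1]$ and is $\frac{r-1}R$-Lipschitz. It also satisfies $\theta(4s)\le4^{r-1}\theta(s)$. Since $\rho(y+l)\le\rho(y+b)+(l-b)_+$, we have

$$
\Delta\le(l-b)_++\frac{(r-1)b^2}R\le(l-1)_++\frac rR. \tag{15}
$$

Let $r\ge3$. If $l\ge4^{-r}$, then (15) implies (14). For $l<4^{-r}$ there are two cases.

- If $y\ge4^rl$, then $4^{r-1}l\le\min\{b,y/2\}$, because $b\ge\frac12$. Hence $\Delta\le0$, since
$$
\rho(y+l)-\rho(y)\le l\,\theta(2y)\le\min\{b,y/2\}\,\theta(y/2)\le\rho(y)-\rho(y-b).
$$
- If $y<4^rl$, then $\Delta\le l\,\theta(y+l)\le l\,(2\cdot4^rl/R)^{r-1}\le4^{r^2}l^r/R$.

Let $r=2$. For $l\ge1$, use (15). For $l\le b$, we have $\Delta\le\rho(y+l)-2\rho(y)+\rho(y-l)\le l^2/R$. For $b<l<1$, the inequality $1+l\le R$ gives $l-b\le l^2/R$, so the first bound in (15) is at most $2l^2/R$. This proves (14).

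**Finiteness.** We may assume that the right side of (8) is finite. Write $O=(o_1,\dots,o_M)$ and put

$$
L=\sum_ja_{o_j}\le W/t,\qquad E=(L-1)_++\frac{c_r}R\min\{L,1\}^r.
$$

Then every $\ell_{o_j}$ is finite and $E$ is $\mu$-integrable. By (14), $\rho(Q+a_{o_j})\le\rho(Q+L)\le2\rho(Q)+E$. So if $\rho(Q)$ is integrable, every member of $O$ has a finite score, and hence so does the selected candidate. By induction, all quantities below are finite.

**One pass.** Let $v_1,\dots,v_M$ be the choices in a pass. Let $Q_0$ be the value of $Q$ at its start, and $Q_j$ the value after step $j$. Comparing $v_j$ with $o_j$ gives

$$
\ell_{v_j}+\int[\rho(Q_j)-\rho(Q_{j-1})]\,d\mu\le\ell_{o_j}+\int[\rho(Q_{j-1}+a_{o_j})-\rho(Q_{j-1})]\,d\mu+\frac\eta M.
$$

By convexity of $\rho$, the right side does not decrease if $Q_{j-1}$ is replaced by the larger function $Q_M+\sum_{i<j}a_{o_i}$. After this replacement both sides telescope:

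$$
\sum_j\ell_{v_j}+\int[\rho(Q_M)-\rho(Q_0)]\,d\mu\le\sum_j\ell_{o_j}+\int[\rho(Q_M+L)-\rho(Q_M)]\,d\mu+\eta.
$$

The next pass starts from $Q'=(Q_M-b)_+$, and $\rho(Q')=\rho(Q_M-b)$. Add $\int[\rho(Q')-\rho(Q_M)]\,d\mu$ to both sides and apply (14):

$$
\sum_j\ell_{v_j}+\int[\rho(Q')-\rho(Q_0)]\,d\mu\le\sum_j\ell_{o_j}+\int E\,d\mu+\eta. \tag{16}
$$

**All passes.** The final value of $Q$ is at least $\sum_{v\in A}a_v-bT$. Since $\rho(y)\ge(y-R)_+$ and $bT+R=T$, it satisfies

$$
\rho(Q)\ge\Big(\sum_{v\in A}a_v-T\Big)_+.
$$

Sum (16) over the $T$ passes, divide by $T$ and add $g(0)$. This gives (8). ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $\alpha$ be as in Definition 3. For $\lambda\ge1$, choose $j$ with $\lambda\le2^j<2\lambda$. By convexity, $g(\lambda u)\le\max\{g(u),g(2^ju)\}\le(2\lambda)^\alpha(1+g(u))$. For $0\le\lambda\le1$, convexity gives $g(\lambda u)\le g(0)+g(u)$. Also, since $N\ge M$,

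$$
\mathbb Ee^\beta\le\exp\Big(\frac NM\big(e^{M/N}-1\big)\Big)\le e^{e-1},
$$

so $\mathbb E\beta^\alpha$ is bounded in terms of $\alpha$. Hence there is $c\ge1$, depending only on $f$, such that

$$
G(\lambda u)\le c\,\lambda^\alpha(1+g(u))\qquad(\lambda\ge1,\ u\ge0). \tag{17}
$$

Applying (11) with $w=s$ and $\tau=2s$ gives $\int_{(0,s]}t\,G''(dt)\le G(2s)+g(0)$. Fix an integer $r\ge2$ with $r>\alpha$. For $W>0$, split the range of $t$ at the points $2^jW$, $j\ge0$. By (17),

$$
\int\min\{W/t,1\}^r\,t\,G''(dt)\le\sum_{j\ge0}2^{-r(j-1)}\big(G(2^{j+1}W)+g(0)\big)\le c'(1+g(W)),
$$

where $c'$ depends only on $f$. For $W=0$ the integral vanishes. So the integral in (8) is at most $c'(1+D_f(p\|q_O))$, and Propositions 1 and 2 give (5). This argument also applies when $M=1$.

**Part (b).** Choose densities $p_0,q_0$ with $D_f(p_0\|q_0)\le d$ and $\bar D_f(p_0\|q_0)>d'$. Let $m$ be a large multiple of $M$. Take the product of their space with $\{1,\dots,m\}$, equipped with the uniform probability measure. For $I\subseteq\{1,\dots,m\}$ of size $m/M$, define

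$$
p(z,i)=p_0(z),\qquad K_I(z,i)=M\,q_0(z)\,\mathbf 1[i\in I].
$$

The instance is random. Its $M$ *planted* candidates are the blocks of a uniformly random ordered partition into sets of size $m/M$. Its $n$ *decoys* are independent uniform sets of that size, independent of the partition. The labels $V=\{1,\dots,n+M\}$ are assigned by a uniformly random bijection. The planted ensemble has density $q_0(z)$, so its divergence is at most $d$.

*Ensembles of decoys are poor.* Define the convex function

$$
\phi(k)=\mathbb E_{p_0}\,g\Big(\frac{Mk}N\frac{q_0}{p_0}\Big)+\frac{Mk}N\,f(0)\int_{\{p_0=0\}}q_0\,dz\in[0,\infty].
$$

Then $\mathbb E\phi(B)=\bar D_f(p_0\|q_0)>d'$. An ensemble that uses the decoy $I_s$ exactly $k_s$ times, with $\sum_sk_s=N$, has divergence

$$
\frac1m\sum_{i=1}^m\phi\Big(\sum_sk_s\mathbf 1[i\in I_s]\Big). \tag{18}
$$

As $m\to\infty$, the empirical law of the vectors $(\mathbf 1[i\in I_s])_{s\le n}$ converges in probability to the law of independent $\mathrm{Bernoulli}(1/M)$ variables $\xi_1,\dots,\xi_n$. Indeed, the frequency of each pattern has the correct mean and variance $O(1/m)$. Every pattern has positive limiting probability. Thus (18) converges in probability to $\mathbb E\phi(\sum_sk_s\xi_s)$, even when this value is infinite.

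Write $B=\sum_s\sum_{j\le k_s}\xi_{s,j}$ with independent Bernoulli variables. For each $s$ with $k_s>0$, choose $j_s$ uniformly from $\{1,\dots,k_s\}$. Then $B$ is the conditional mean of $\sum_sk_s\xi_{s,j_s}$ given all the $\xi_{s,j}$. By Jensen's inequality, $\mathbb E\phi(\sum_sk_s\xi_s)\ge\mathbb E\phi(B)>d'$.

There are finitely many vectors $(k_s)$. We can therefore fix $m$ so that, with probability at least $1-\frac1{n+1}$, every ensemble of decoys has divergence above $d'$.

*Planted candidates are rarely found.* Fix the random choices of the method. Append $N$ steps that request its output members by label. Each step defines a total order on all possible pairs of a label and a set: labels in $V'$ come first, then lower scores, and remaining ties are broken in a fixed way. We answer with the first candidate in this order.

The method can now be run on any non-empty subcollection of the candidates, after extending its rule arbitrarily to histories that cannot otherwise occur. A run returns at most $S+N$ candidates.

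Consider the run on the decoys together with the $j$th planted candidate. These $n+1$ labelled sets are exchangeable, and the run depends only on their unordered collection. So it returns the planted one with probability at most $(S+N)/(n+1)$.

Suppose that this happens for no $j$. By induction on the steps, these $M$ runs and the run on the full collection have the same history, because at each step the first decoy precedes every planted candidate. The output then consists of decoys.

A union bound gives the claimed probability on average over the instance and the random choices of the method. It therefore holds for some fixed instance.

**Part (c).** If $f$ is regular, (17) gives $\Gamma(d)\le c(1+d)$. If $g(0)=\infty$, then $G\equiv\infty$, since $\Pr[B=0]>0$.

In the remaining case, $g$ is bounded on bounded intervals, and there are $u_k\to\infty$ with $g(2u_k)/(1+g(u_k))\to\infty$. In particular, $g$ does not vanish identically on $[1,\infty)$. By convexity, $g(u)\ge c_0u$ for some $c_0>0$ and all large $u$.

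Fix $\epsilon\in(0,c_0)$ with $\epsilon+g(1-\epsilon/c_0)\le d$. For large $k$, put $\delta=\epsilon/g(u_k)$ and consider the two-point distributions

$$
p=(\delta,\,1-\delta),\qquad q=(\delta u_k,\,1-\delta u_k).
$$

The second likelihood ratio lies in $[1-\epsilon/c_0,1]$, so $D_f(p\|q)\le d$. With probability $M^{-N}$ we have $\beta=M\ge2$. As $g$ is non-decreasing on $[1,\infty)$,

$$
\bar D_f(p\|q)\ge M^{-N}\epsilon\,\frac{g(2u_k)}{g(u_k)}\longrightarrow\infty. \qquad ∎
$$

**Remark.** Tiulpin & Blaschko (2022) define $C$ as a maximum over all subsets, but also display (1) with a maximum over sets of size $M$ only. The construction in part (b) shows that the first reading is needed.

Take $p_0=q_0$, $N=M$ and $0<\mathbb Eg(B)<\infty$. A set of $M$ distinct candidates, $k$ of them planted, has limiting coverage count $\mathrm{Bernoulli}(k/M)+\mathrm{Bin}(M-k,1/M)$. This is $\preceq B$ by (F1). So the worst set of size $M$ has limiting divergence $\mathbb Eg(B)$. For large $n$, Random Greedy obtains essentially this value, although $\mathrm{OPT}=0$. By continuity, the same conclusion holds if each kernel is mixed with a small multiple of $p$ to give it full support.

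### A.4 Proof of Proposition 3

**Part (i).** For a set $F$ of $k<M$ known candidates, define an instance of size $M'=M-k$ on $V\setminus F$ by

$$
K'_v=\frac1M\sum_{u\in F}K_u+\frac{M'}MK_v.
$$

An ensemble $Z'$ of size $M'$ in this instance has density $q_{F\cup Z'}$.

Start from $F=\emptyset$. For each $F$ with $|F|<M$, build a pool by Algorithm 1 on this instance, with both sizes equal to $M'$. Exclude candidates already in that pool, and stop early if none remain. Then recurse on $F\cup\{v\}$ for every $v$ in the pool. Finally, return the best set of $M$ distinct candidates among all those received. The number of steps is at most $\sum_{k=1}^M(MT)^k\le(MT+1)^M$.

Let $F$ be a maximal subset of $O$ reached by the recursion. If $F=O$, the claim follows from $D_f\le\bar D_f$. Otherwise the pool for $F$ avoids $O\setminus F$. All of $O\setminus F$ was then available at every step, so the proof of Theorem 1(a) applies with this comparison ensemble.

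Thus $M'$ independent draws from the pool satisfy (5) with smoothing variable $\mathrm{Bin}(M',1/M')$. By (F1), we may replace that variable by $\mathrm{Bin}(M,1/M)$. By (F2), applied at each $z$, we may draw without replacement. The resulting members are distinct, and the returned set is at least as good.

**Part (ii).** Define $G$ using $\beta\sim\mathrm{Poisson}(1)$. Since $\mathbb Ee^\beta=e^{e-1}$, the bound (17) remains valid, and $G$ is continuous at $0$ by dominated convergence.

Run Algorithm 1, excluding candidates already chosen in the current pass. When analyzing a pass, order $O$ so that $o_j=v_j$ whenever $v_j\in O$. Then $o_j$ is available at step $j$, and the proof of Proposition 2 applies.

Let $x_v$ be the number of occurrences of $v$ in $A$, divided by $T$. Then $x_v\in[0,1]$ and $\sum_vx_v=M$. Apply randomized pipage rounding (Calinescu et al., 2011): while two coordinates are fractional, transfer between them a mean-zero random amount that makes one of them integral. This produces a set $\hat Z$ of size $M$ with marginals $x$.

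For fixed $z$, the set function $Z\mapsto g(\sum_{v\in Z}w_v(z))$ is supermodular, so its multilinear extension is concave along each transfer. Together with (F3), this gives

$$
\mathbb E\,g\Big(\sum_{v\in\hat Z}w_v\Big)\le\mathbb E\,g\Big(\sum_vP_vw_v\Big),
$$

where the $P_v\sim\mathrm{Poisson}(x_v)$ are independent. The sum on the right has the law of a sum over $\mathrm{Poisson}(M)$ independent uniform draws from $A$. Hence (12) applies to it with $B\sim\mathrm{Poisson}(1)$. The identity (13) and the rest of the proof of Theorem 1(a) are unchanged. ∎

### A.5 Proof of Proposition 4

In both parts we need only consider kernels with no mass on $\{p=0\}$. Let $U_k$ be the sum of $w_v$ over the first $k$ choices.

**Part (i).** Use the generator $g(u)=u\log u$, which leads to the same choices. The rule minimizes $H_{k+1}=\mathbb E_p\,g(U_k+w_v)$, starting from $H_0=0$. Let $O$ have finite divergence $d$, and put $W=q_O/p$. Increments of a convex function are superadditive, so

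$$
\sum_{o\in O}\big[g(U_k+w_o)-g(U_k)\big]\le g(U_k+W)-g(U_k)=g(W)+\psi(U_k,W),
$$

where $\psi(s,w)=g(s+w)-g(s)-g(w)$. The function $\psi$ is the perspective of binary entropy. It is therefore non-negative and concave, and it is non-decreasing in $s$.

Since $\mathbb E_pU_k=k/M$ and $\mathbb E_pW=1$, Jensen's inequality gives $H_{k+1}-H_k\le\frac1M\big(d+\psi(k/M,1)\big)$. Summing,

$$
H_M\le d+\int_0^1\big[(1+s)\log(1+s)-s\log s\big]\,ds=d+2\log2-\tfrac12.
$$

**Part (ii).** At step $k$, choose the candidate that minimizes

$$
H_k=\mathbb E_p\,\mathbb E\,g\Big(\frac MN(U_k+B_{N-k})\Big),\qquad B_j\sim\mathrm{Bin}(j,1/M).
$$

Since $\sum_{o\in O}w_o=1$, the value $w_o(z)$ of a uniformly random member lies in $[0,1]$ and has mean $1/M$. It is therefore $\preceq\mathrm{Bernoulli}(1/M)$. Averaging over $o$ shows that $H_k\le H_{k-1}$. Hence $D_f(p\|q_{\hat Z})=H_N\le H_0=\mathbb E\,g(\beta)$. ∎

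## References

- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. *ICML*, 2015.
- S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.
- T. Campbell and X. Li. Universal boosting variational inference. *NeurIPS*, 2019.
- M. Fahrbach, M. Liaee, and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
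- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.
- Y. Feng, W. Hu, and S. Li. New convex programming technique for Nash social welfare and scheduling. arXiv:2604.24120, 2026.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3), 1956.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- B. Lakshminarayanan, A. Pritzel, and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*, 2017.
- J. Li and A. Barron. Mixture density estimation. *NeurIPS*, 1999.
- F. Locatello, R. Khanna, J. Ghosh, and G. Rätsch. Boosting variational inference: An optimization perspective. *AISTATS*, 2018.
- K. Makarychev and M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. *Journal of the ACM*, 65(6), 2018. arXiv:1404.3248.
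- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.
- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.
- D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. *EC*, 2021. arXiv:2105.07480.
- B. Qi. On maximizing sums of non-monotone submodular and linear functions. *ISAAC*, 2022.
- A. Tiulpin and M. B. Blaschko. Greedy Bayesian posterior approximation with deep ensembles. *Transactions on Machine Learning Research*, 2022. arXiv:2105.14275.
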